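# Learning deterministic timed automata on bounded-length words via the additive growth of their constants

Claude

*Autonomous unpublished manuscript*

**Abstract** The known bounds for active learning of multi-clock deterministic timed automata (DTAs) grow with the number of clock regions, and hence exponentially with the binary length of the guard constants. We show that, on timed words of length at most $h$, the cost is governed by the number of values obtainable by adding and subtracting constants. Suppose the learner is given a set $\Theta$ containing the constants of a $k$-clock target, and let $\mu$ be the number of signed sums of at most $12h^4$ elements of $\Theta$. Without any reset information, our algorithm learns a DTA that is correct on all words of length at most $h$, in time polynomial apart from a factor $(h\mu)^{O(k)}$. If the constants are unknown and take $r$ distinct positive values, the factor is $h^{O(kr)}$, however large they are. For the converse we assume pseudorandom functions of logarithmic depth and fix $k\ge3$. The DTAs over a family of given constant sets are then PAC-learnable with membership queries in polynomial time if and only if the signed sums of these sets grow polynomially. Reset information does not change this dichotomy, and for $r\ge2$ the exponent $kr$ is optimal up to a constant factor.

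**Keywords** model learning, active learning, timed automata, clock constants, additive growth

## 1 Introduction

Active learning constructs a model of a system by questioning a teacher. In Angluin's framework [1], a membership query asks whether a word is accepted. An equivalence query submits a hypothesis and receives either approval or a counterexample. When equivalence queries are replaced by random tests, the result is probably approximately correct (PAC).

For timed automata [2], algorithms have been developed for event-recording automata [3], one-clock automata [4–7] and networks of real-time automata [8]. Waga [9] learns general DTAs, with a query bound exponential in the number of locations. Teng, Zhang and An [10] learn them from a *powerful teacher*, who also reveals clock resets. With a *normal teacher*, who does not, they guess the resets at exponential cost. Teng et al. [11] improve the powerful-teacher algorithm with a timed classification tree and leave the normal teacher to future work. Their bound on equivalence queries is $mn\Lambda^2$, for $m$ actions, $n$ locations and a bound $\Lambda$ on the number of regions. This paper addresses three limitations of that approach.

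**Magnitude of the constants.** If $k$ clocks are compared with constants up to $\kappa$, then $\Lambda\ge\kappa^k$. Just two timeouts, of a millisecond and an hour, give $\kappa=3{,}600{,}000$.

**Reset information.** Moving a test from one prefix to another requires a *valid successor*, which is computed from the resets of the target.

**Necessity of the cost.** The upper bounds do not say which sets of constants make learning difficult.

We resolve these issues for words of bounded length. The main contributions are as follows.

- **Learning from a normal teacher.** Given a superset $\Theta$ of the constants, we learn all words of length at most $h$ with $mn^2(h\mu)^{O(k)}$ equivalence queries (Theorem 1). Here $\mu$ counts the signed sums of at most $12h^4$ elements of $\Theta$. Every hypothesis is a DTA with at most $k+1$ clocks.
- **Unknown constants.** If the target has $r$ distinct positive constants, none of them known, then $mn^2h^{O(kr)}$ equivalence queries suffice for these words (Theorem 2). The time is polynomial for fixed $k$ and $r$.
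- **A dichotomy.** Assume pseudorandom functions of logarithmic depth, and fix $k\ge3$. For given constant sets, polynomial growth of the signed sums is necessary and sufficient for polynomial-time PAC learning, with either teacher (Theorem 4). For $r\ge2$ the exponent $kr$ is optimal up to a constant factor (Corollary 2).

To our knowledge, no earlier bound for multi-clock DTAs is polynomial in $\log\kappa$, even with two distinct constants. Our guarantee is weaker than those of [9–11] in one respect: the hypotheses are acyclic, and nothing is claimed about words longer than $h$. Under the same assumption, Corollary 2 shows that the query bound must depend on $h$.

Several ingredients come from earlier work. Valid successors are from [10, 11], and rounding a word to a grid is a form of digitization [12]. Testing which past events must be remembered follows work on register automata [13] and timed languages [14]. The lower bound combines repeated inputs [15, 16], consistency checks that defeat membership queries [17], and clock wrapping [18]. The main new device is a list of weighted past events. It is merged so that it stays short while its constraints use only short sums of constants.

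## 2 Preliminaries

### 2.1 Timed words, timed automata, and their constants

A timed word $\omega=(\sigma_1,d_1)\cdots(\sigma_j,d_j)$ over $\Sigma$ has delays $d_i\ge0$ and timestamps $\tau_0=0$, $\tau_i=d_1+\dots+d_i$. The empty word is $\epsilon$.

A DTA $\mathcal A$ has finitely many locations, one initial and some accepting, and $k\ge1$ clocks that start at zero. A transition carries an action, a guard and a set of clocks to reset. Guards are conjunctions of comparisons of single clocks with natural numbers. Guards with the same source and action are disjoint. Missing transitions lead to a rejecting sink and reset all clocks.

A *state* is a location together with a clock valuation. We write $n$ for the number of locations including the sink, $m=|\Sigma|$, and $\mathcal A(\omega)\in\{0,1\}$ for acceptance.

The *constant set* $\Theta_{\mathcal A}$ consists of $0$ and the numbers in the guards. For a set $S$ of integers, two words are *$S$-equivalent* if they have the same actions and agree on the sign ($-$, $0$ or $+$) of $\tau_q-\tau_p-a$ for all $p<q$ and $a\in S$. Each equivalence class is convex. Words that are $\Theta_{\mathcal A}$-equivalent follow the same transitions of $\mathcal A$.

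**Definition 1 (Additive growth).** Let $\Theta\subset\mathbb N$ be finite, with $0\in\Theta$ and total binary length $\|\Theta\|$. Put
$$K_g=K_g(\Theta)=\{\pm\theta_1\pm\dots\pm\theta_g:\theta_i\in\Theta\}.$$
A family $\mathcal F$ of such sets has *polynomial growth* if, for some $e$, we have $|K_g(\Theta)|\le(g+\|\Theta\|)^e$ for all $\Theta\in\mathcal F$ and $g\ge1$.

The sets $K_g$ are symmetric and increasing, and $K_g+K_{g'}=K_{g+g'}$. If $\Theta$ has $r$ positive elements, then $|K_g|\le(2g+1)^r$. Unions of boundedly many progressions $\{0,t,\dots,pt\}$ also have polynomial growth. The sets $\{0,1,2,4,\dots,2^j\}$ do not.

### 2.2 Active learning on words of bounded length

The learner knows $\Sigma$, $k$ and a length bound $h\ge2$. A membership query returns $\mathcal A(\omega)$. An equivalence query on a DTA $\mathcal H$ is approved if $\mathcal H$ and $\mathcal A$ agree on all words of length at most $h$. Otherwise the teacher returns an arbitrary rational word of length at most $h$ on which they differ.

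A PAC learner has membership queries and labelled examples from an unknown distribution on rational words of length at most $h$. It must output an efficiently evaluable hypothesis with prescribed error and confidence.

Let $b$ bound the binary length of counterexamples or examples. *Polynomial time* means polynomial in the size of $\mathcal A$, in $h$ and $b$, in $\|\Theta\|$ if a set $\Theta$ is given, and in the inverse error and failure probability.

We use the standard theory of difference constraints in the following form.

**Lemma 1.** Consider constraints $t_q-t_p\le a$ or $t_q-t_p<a$ on at most $h+1$ variables, where every $a$ is a multiple of a rational $\delta>0$. View each as an edge of weight $a$ from $p$ to $q$. The system is satisfiable if and only if every simple cycle has positive weight, or has weight zero and no strict edge. In that case one can compute in polynomial time a solution in which each variable is a sum of at most $h$ weights minus $i\delta/(h+1)$, for some integer $0\le i\le h$.

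*Proof.* Necessity follows by summing along a cycle. For sufficiency, replace $<a$ by $\le a-\delta/(h+1)$. A simple cycle has at most $h+1$ edges, so no cycle becomes negative. Assign to each variable the least weight of a possibly empty path ending there. □

## 3 Frames and tests

Fix a finite set $\Theta\subset\mathbb N$ containing $0$. We do not yet assume $\Theta\supseteq\Theta_{\mathcal A}$. Put
$$N=6h^3,\qquad \mu=|K_{12h^4}|,\qquad \eta=\frac1{h+1},\qquad G=\{a+i\eta: a\in K_{12h^4},\ i\in\mathbb Z,\ |i|\le h\}.$$
Thus $|G|\le(2h+1)\mu$. A *grid word* is a word of length at most $h$ whose timestamp differences all lie in $G$.

**Lemma 2 (Rounding).** From a rational word of length at most $h$ one can compute a $K_N$-equivalent grid word.

*Proof.* Describe its class by difference constraints with weights in $K_N$. Apply Lemma 1 with $\delta=1$, and translate the solution so that $\tau_0=0$. The differences lie in $G$ because $2hN=12h^4$. □

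Since the clocks of the target are hidden, the learner keeps its own list of past events.

**Definition 2 (Frame, cell, and type).** A *frame* $X$ is a list of entries $(x_i,w_i)$, indexed from $0$. The *ages* $x_i\ge0$ are multiples of $\eta$, and the *weights* $w_i$ lie in $\{1,\dots,h\}$. Entry $0$ is $(0,1)$, and the others are called *old*. Put $R(w)=2hw^2$.

The *cell* of $X$ consists of its list of weights and the signs of $x_i-x_j-a$ for all $i,j$ and $a\in K_N$.

Let $s$ be a word whose events have timestamps $\rho_1,\rho_2,\dots$. The *type of $s$ over $X$* consists of its actions and the signs of
$$\rho_q-\rho_p-\theta\quad(1\le p<q,\ \theta\in\Theta),\qquad\qquad x_i+\rho_q-a\quad(a\in K_{R(w_i)}).$$

Join two events of $s$ when their distance belongs to $\Theta$, and call the connected components *blocks*. A block is *tied* to entry $i$ if $x_i+\rho_q\in K_{R(w_i)}$ for one of its events $q$. Blocks and ties are determined by the type. Note that $R(w)+R(w')+2h\le N$ for all weights.

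**Lemma 3 (Valid successors).** Let $X$ and $X'$ have the same cell, and let $\xi$ be the type over $X$ of a word of length at most $h$. From $X'$ and $\xi$ one can compute a word of type $\xi$ over $X'$ whose timestamps are multiples of $\eta^2$.

*Proof.* The type is a system of difference constraints on the timestamps and an origin. It includes nonnegativity and the order of the timestamps, since $0\in\Theta$ and $x_0=0$.

Cycles avoiding the origin do not depend on the frame. A simple cycle through the origin uses two constraints involving ages and at most $h-1$ others. Its weight is therefore $x_i-x_j-a$ for some $a\in K_{R(w_i)+R(w_j)+h-1}\subseteq K_N$. The cell determines the sign of this weight. Apply Lemma 1 with $\delta=\eta$. □

**Definition 3 (Test).** A *test* for a cell consists of a type $\xi$ as in Lemma 3, a set $B$ of events, and a direction. The set $B$ is either empty or a block not tied to entry $0$. The *instance* of the test over a frame in the cell is a pair $(z,z')$. Here $z$ is computed by Lemma 3, and $z'$ is obtained by moving $B$ by $\eta^2/2$ in the given direction.

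Every nonzero quantity in the type of $z$ has absolute value at least $\eta^2$. The move therefore changes only the signs that tie $B$ to an entry. Hence $z'$ is a timed word, and its type is also determined by the test alone.

We now describe the operations on frames.

**Merge.** Entries $(x,w)$ and $(x',w')$ with $w\ge w'$ are *close* if
$$x-x'\in K_{R(w)+R(w')+2h}.$$
Merging replaces them by $(x,w+w')$. The operation $\mathrm{merge}$ repeats this until no close pair remains, resolving choices by list order. It is applied only to lists of total weight at most $h$. Since $w\ge w'\ge1$,
$$R(w+w')=R(w)+4hww'+2hw'^2\ge R(w)+2R(w')+2h.$$
By induction, every original entry $(x,w)$ is absorbed into a resulting entry $(x^*,w^*)$ with
$$(x^*-x)+K_{R(w)}\subseteq K_{R(w^*)}.\tag{1}$$
The cell determines which merges occur and the exact value of $x^*-x$.

**Classification.** For each $j\le h$ and each cell $Z$, the learner stores a list $E(j,Z)$ of tests of length at most $h-j$. Initially it contains only the test given by the empty word. Lists are created when first needed. For grid words we make the following recursive definitions, starting from the frame $X(\epsilon)=((0,1))$.

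- The *row* of $u$ lists $(\mathcal A(uz),\mathcal A(uz'))$ for the instances over $X(u)$ of the tests in $E(|u|,Z)$, where $Z$ is the cell of $X(u)$.
- The *class* $[u]$ consists of $|u|$, this cell and this row. It determines $\mathcal A(u)$.
- Entry $0$ is *kept*. An old entry is kept if it is tied to the block of a test in this list with $\mathcal A(uz)\ne\mathcal A(uz')$. The kept entries form the frame $Y(u)$. Their indices are determined by $[u]$.
- The frame $X(u(\sigma,d))$ consists of $(0,1)$ followed by $\mathrm{merge}(Y(u))$ with all ages increased by $d$.

The total weight of $X(u)$ is at most $|u|+1$, and no two of its old entries are close.

The *guard of a delay $d$ after $u$* records, for each age $x$ of $Y(u)$, the position of $x+d$ relative to $K_N\cap\mathbb N$. This position is a point or an open interval.

**Lemma 4.** Let $u(\sigma,d)$ and $u'(\sigma,d')$ be grid words such that $[u]=[u']$ and the two delays have the same guard. Then their frames have the same cell. If $s$ and $s'$ have the same type over these respective frames, then $(\sigma,d)s$ and $(\sigma,d')s'$ have the same type over $Y(u)$ and $Y(u')$, respectively.

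*Proof.* The same entries are kept and merged on both sides. The previous cell determines the comparisons between old entries, and the guard determines their comparisons with the new entry $0$. This proves the first claim.

Now consider the signs in the type of $(\sigma,d)s$ over $Y(u)$. Those within $s$ belong to the type of $s$. So do those between the first event and an event of $s$, through entry $0$, because $\Theta\subseteq K_{R(1)}$. Those between an entry and the first event are given by the guard. Finally, for an entry $(x,w)$ of $Y(u)$ and $a\in K_{R(w)}$,
$$x+d+\rho_q-a=(x^*+d)+\rho_q-(a+x^*-x).$$
By (1), this sign belongs to the type of $s$. The number $x^*-x$ is the same on both sides. □

The next lemma bounds the memory of the learner. It holds even if an earlier entry was dropped by mistake.

**Lemma 5.** Suppose $k+1$ old entries of $X(u)$ are kept, and choose for each an instance $(z,z')$ that keeps it. Then a timestamp difference in one of the $k+1$ words $uz$ belongs to $\Theta_{\mathcal A}\setminus\Theta$.

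*Proof.* Suppose not. Let $\nu$ be the clock valuation of $\mathcal A$ after $u$. Take one of the entries $(x,w)$, with instance $(z,z')$ and block $B$, and let $\rho$ denote the timestamps of $z$.

The runs on $uz$ and $uz'$ first take different transitions at some event $q$ of the suffix. Clock values along $uz$ are multiples of $\eta^2$, and up to this event the move changes them by at most $\eta^2/2$. Hence some clock $c$ has a value $\theta\in\Theta_{\mathcal A}$ at $q$ in $uz$, and a different value in $uz'$. This value is a timestamp difference, so $\theta\in\Theta$.

If $c$ had been reset within the suffix, its last reset and $q$ would lie in one block. The move would then leave its value unchanged. Therefore $q\in B$ and $\nu(c)+\rho_q=\theta$. Choose $p\in B$ with $x+\rho_p\in K_{R(w)}$. Since $\rho_q-\rho_p\in K_{h-1}$,
$$x-\nu(c)=(x+\rho_p)+(\rho_q-\rho_p)-\theta\in K_{R(w)+h}.$$
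Two of the $k+1$ entries yield the same clock $c$. They are then close, a contradiction. □

**Hypothesis construction.** The learner keeps a set of *jumps*
$$([u],\ \sigma,\ \gamma,\ [u(\sigma,d)]),$$
where $\gamma$ is the guard of $d$ after $u$. Each jump is stored with its witness $u(\sigma,d)$. There is at most one jump for each source, action and guard.

A location of $\mathcal H$ is a class together with an injective assignment of its kept entries to clocks. The initial location has class $[\epsilon]$, and acceptance is read from the row. A jump becomes a transition that tests $\gamma$ on the assigned clocks. Each old entry kept by the target class inherits the clock holding its age, and a free clock is reset for the new entry $0$.

Distinct guards from a location are disjoint, so $\mathcal H$ is a DTA. If at most $k$ old entries are kept in every class, then $\min(k,h)+1$ clocks suffice. Each class then gives at most $(h+1)^{k+1}$ locations.

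## 4 Learning DTA via frames

Algorithm 1 gives the procedure. It aborts in two situations. An *overflow* occurs when it computes a class with more than $k$ kept old entries. A *conflict* is a pair of $\Theta$-equivalent words that $\mathcal A$ classifies differently. If $\Theta\supseteq\Theta_{\mathcal A}$, there are no conflicts, and Lemma 5 excludes overflows.

```
Algorithm 1: Learning a DTA on words of length at most h
input:  alphabet Σ, number of clocks k, length bound h, set Θ
initialize the test lists; start with no jumps
loop
    build H and make an equivalence query
    if H is approved, return H
    round the counterexample to a grid word ω
    if rounding changed its membership in the target, abort with this conflict
    process ω, which adds one jump or stores one test
    if a test was stored, delete all jumps
```

### 4.1 Counterexample analysis and processing

The constants of $\mathcal H$ lie in $K_N$. Unless the algorithm aborts, $\omega$ is therefore still a counterexample.

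**Prefix analysis.** The learner computes the classes of the prefixes of $\omega$ in order. It finds the first prefix $u(\sigma,d)$ for which the jump from $[u]$, with action $\sigma$ and the guard of $d$, is missing or does not lead to $[u(\sigma,d)]$.

Such a prefix exists. Otherwise, by induction, $\mathcal H$ would be in class $[u]$ after each prefix $u$, with the ages of $Y(u)$ in its assigned clocks. It would then classify $\omega$ correctly.

**Counterexample processing I.** If the jump is missing, the learner adds it.

For the other case we need a way to correct the choice of kept entries. A *defect at $u$* is a pair of words $s,s'$ of length at most $h-|u|$, with the same type over $Y(u)$, such that $\mathcal A(us)\ne\mathcal A(us')$.

**Lemma 6 (Repair).** From a defect at a grid word $u$, the learner can obtain either a conflict, or a prefix $u_0$ of $u$ and a test that makes a currently dropped entry of $X(u_0)$ kept. This takes $\mathrm{poly}(h,k,\mu)$ membership queries, and time polynomial in $h,k,\mu$ and the binary length of the data.

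*Proof.* We use induction on $|u|$. If $u=\epsilon$, then $s$ and $s'$ are $\Theta$-equivalent and form a conflict.

Let $u=u_1(\sigma,d)$. By Lemma 1, we may make the timestamps of $s$ and $s'$ multiples of $\eta^2$ while preserving the position of each timestamp difference relative to $\eta\mathbb Z$. Since $u$ is a grid word, this preserves their types and the two answers. Doing so at every level keeps the binary lengths polynomial.

We use the following consequence of Lemma 4.

$(*)$ If $y,y'$ have the same type over $X(u)$ and $\mathcal A(uy)\ne\mathcal A(uy')$, then $(\sigma,d)y$ and $(\sigma,d)y'$ form a defect at $u_1$, and the induction hypothesis applies.

Move linearly from $s$ to $s'$. The type over $Y(u)$ stays constant. Hence each block moves rigidly, and blocks tied to a kept entry do not move. Mark the two endpoints and each point where a nonconstant quantity $x_i+\rho_q-a$ in the type over $X(u)$ vanishes. There are $O(hk\mu)$ marks, and this type is constant strictly between consecutive marks.

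From each mark, pass to a nearby point of each adjacent interval by moving the blocks one at a time. Choose the point near enough that no nonzero sign at the mark changes. This gives a chain of $O(h^2k\mu)$ words from $s$ to $s'$. Any two consecutive words satisfy one of the following.

1. They have the same type over $X(u)$.
2. One of them, $y'$, arises from the other, $y$, by moving a block $B$ that is tied to a dropped entry and to no kept entry. Only the signs tying $B$ change.

Membership queries find a consecutive pair with different answers. In case 1, apply $(*)$.

In case 2, form a test from the type of $y$ over $X(u)$, the block $B$ and the direction of the move. The words $z,z'$ of its instance have the types of $y,y'$, respectively. If $\mathcal A(uz)\ne\mathcal A(uz')$, this test keeps a dropped entry of $X(u)$. Otherwise $(*)$ applies to $(y,z)$ or to $(y',z')$. □

**Counterexample processing II.** Suppose the jump exists, with witness $u'(\sigma,d')$, but has the wrong target. Then $[u]=[u']$ and $[u(\sigma,d)]\ne[u'(\sigma,d')]$.

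By Lemma 4 the two extensions have the same cell, so their rows differ. An entry in which they differ provides words $s,s'$ of the same type over the respective frames. Put $t=(\sigma,d)s$ and $t'=(\sigma,d')s'$. Then
$$\mathcal A(ut)\ne\mathcal A(u't').$$
By Lemma 4, $t$ and $t'$ have the same type over $Y(u)$ and $Y(u')$. Their length is at most $h-|u|$.

Let $\xi$ be the type of $t$ over $X(u)$. Let $y$ and $y'$ be its realizations over $X(u)$ and $X(u')$ given by Lemma 3.

- If $\mathcal A(uy)\ne\mathcal A(u'y')$, the learner stores $\xi$ with $B=\emptyset$. This test separates $u$ from $u'$.
- Otherwise $(t,y)$ is a defect at $u$, or $(t',y')$ is a defect at $u'$. The learner applies Lemma 6, and either stores the resulting test or aborts with the conflict.

### 4.2 Termination, correctness, and complexity

**Theorem 1.** For every finite $\Theta\subset\mathbb N$ containing $0$, Algorithm 1 stops after at most $mn^2(h\mu)^{O(k)}$ equivalence queries and $mn^3(h\mu)^{O(k)}$ membership queries, in time
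$$\mathrm{poly}(n,m,b,\|\Theta\|)\cdot(h\mu)^{O(k)}.$$
Unless it aborts, it returns a DTA with at most $k+1$ clocks that agrees with $\mathcal A$ on all timed words of length at most $h$. If $\Theta\supseteq\Theta_{\mathcal A}$, it does not abort.

*Proof.* Correctness follows from the last equivalence query. The claims about clocks and aborting were shown above.

Let $\Omega$ be the set of triples consisting of a length $j\le h$, a state of $\mathcal A$ with clock values in $G$, and a frame with at most $k+1$ old entries and ages in $G$. Then
$$|\Omega|\le(h+1)\,n\,|G|^k\,(h|G|+1)^{k+1}=n(h\mu)^{O(k)}.$$

Every classified word $u$ gives such a triple, namely $|u|$, the state it reaches and $X(u)$. The instances of a test depend only on the frame, and their answers depend only on the state. Hence the test lists define a class and a set of kept entries for every triple in $\Omega$. Storing a test can only refine this partition of $\Omega$ and enlarge these sets.

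A test that separates $u$ from $u'$ strictly refines the partition, which happens fewer than $|\Omega|$ times. A test from Lemma 6 enlarges the kept set of some triple, which happens at most $(k+1)|\Omega|$ times. So at most $(k+2)|\Omega|$ tests are added.

While the tests are fixed, a jump is determined by a triple, an action and a delay in $G$. Thus at most $m|\Omega||G|$ jumps are added before the next test. The number of equivalence queries is therefore $O(km|\Omega|^2|G|)$.

Processing a counterexample takes $O(hk|\Omega|)$ membership queries for the rows and $\mathrm{poly}(h,k,\mu)$ for the repair. The set $K_N$ is computed by iterated addition. After the counterexample has been rounded, all timestamps are at most $h^{O(1)}\max(\Theta\cup\{1\})$ and have polynomial binary length. The remaining bounds follow. □

For example, with $\Theta=\{0,\dots,\kappa\}$ we have $\mu\le24h^4\kappa+1$.

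### 4.3 Learning with unknown constants

**Lemma 7.** After an abort, the learner can compute at most $(k+1)h^2$ natural numbers, one of which belongs to $\Theta_{\mathcal A}\setminus\Theta$.

*Proof.* After an overflow, list the integer timestamp differences in the words of Lemma 5.

After a conflict, bisect the segment between the two words, always retaining endpoints with different answers. Stop when their corresponding timestamp differences differ by less than $1/2$. The number of queries is logarithmic in the durations of the words.

By convexity the endpoints are $\Theta$-equivalent, but they cannot be $\Theta_{\mathcal A}$-equivalent. So some $\theta\in\Theta_{\mathcal A}\setminus\Theta$ lies in the closed interval between two corresponding differences. List the nearest integer to each difference of one endpoint. □

**Theorem 2.** Suppose $\mathcal A$ has at most $r$ distinct positive constants, where $r\ge1$. A learner knowing only $\Sigma$, $k$ and $h$ can obtain from a normal teacher a DTA with at most $k+1$ clocks that agrees with $\mathcal A$ on all words of length at most $h$. It uses $mn^2h^{O(kr)}$ equivalence queries and time $\mathrm{poly}(n,m,b)\cdot h^{O(kr)}$.

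*Proof.* Search a tree of sets breadth first, starting from $\{0\}$. At a node $\Theta$, run Algorithm 1. If it returns a DTA, stop. Otherwise create a child $\Theta\cup\{\theta\}$ for each candidate $\theta$ of Lemma 7.

Some branch gains a true constant at every step, so the search succeeds at depth at most $r$. It visits $h^{O(kr)}$ nodes. Each visited set has at most $r$ positive elements, so $\mu\le(24h^4+1)^r$. The bounds of Theorem 1 hold for the incorrect sets as well.

A candidate is at most one more than the duration of a counterexample, or at most $h^{O(1)}\max(\Theta\cup\{1\})$. Hence all candidates have $O(b+r\log h)$ bits. □

Replacing equivalence queries by random samples as in [1] gives the following.

**Corollary 1.** For fixed $k$, DTAs are PAC-learnable in polynomial time from a normal teacher, with DTA hypotheses, in each of these cases:

1. The number of distinct constants is bounded, and their values are unknown.
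2. The learner is given a superset of the constants that belongs to a fixed family of polynomial growth.

## 5 Illustrative case

Let $\mathcal A$ read the actions $\mathsf a,\mathsf b,\mathsf c$ in order. It resets $c_1$ on $\mathsf a$ and $c_2$ on $\mathsf b$, and accepts if $\mathsf c$ satisfies $c_1\le\kappa\wedge c_2\ge1$, where $\kappa=10^9$. Take $h=3$, so that $\eta=1/4$.

With $\Theta=\{0\}$, the accepted counterexample $(\mathsf a,1)(\mathsf b,1)(\mathsf c,\kappa-1)$ is rounded to the rejected word whose delays are all $1/4$. Bisection of this conflict produces the candidate $1$.

Now let $\Theta=\{0,1,\kappa\}$ and $u=(\mathsf a,1)(\mathsf b,1/4)$. With the initial tests, $X(u)$ has ages $0$ and $1/4$, and the latter is dropped. The suffixes $(\mathsf c,\kappa-1/2)$ and $(\mathsf c,\kappa-1/8)$ form a defect at $u$. The segment between them has a mark at delay $\kappa-1/4$, where the single block is tied to the dropped entry.

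The repair stores the test that moves this block later, and the age of $\mathsf a$ is then kept. Over the ages $0$ and $1/2$, which have the same cell, this test starts from the delay $\kappa-1/2$. No reset is revealed or guessed. The bound of Theorem 1 on the number of queries would be the same for $\kappa=10^{100}$.

## 6 Lower bounds

This section uses the following assumption.

**Assumption PRF.** There is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$, computed by bounded fan-in circuits of depth $O(\log\lambda)$, that polynomial-size oracle circuits cannot distinguish from a random function with non-negligible advantage.

It follows from the nonuniform decisional Diffie–Hellman assumption [19]. By Barrington's theorem [20], such functions have width-5 branching programs of polynomial length. Each instruction updates one of five values according to one input bit. By inserting identity instructions, we may assume that the sequence of bits read does not depend on the key.

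For a constant set $\Theta$ with $\kappa=\max\Theta\ge2$, let $S_g$ be the set of sums of $g$ elements of $\Theta$. Let $P_g$ be the set of their residues modulo $\kappa$. We have $K_g\subseteq S_g-S_g$, and each residue has at most $g+1$ representatives in $S_g$. Therefore
$$|P_g|\ge\frac{\sqrt{|K_g|}}{g+1}.\tag{2}$$

**Theorem 3.** Assume PRF and fix $k\ge3$. There is a constant $e$ such that the following holds for every polynomial-time learner, every integer $E\ge1$ and all sufficiently large $\lambda$.

Let $\|\Theta\|\le\lambda$, $\max\Theta\ge2$ and $1\le g\le\lambda^E$. Suppose the learner, given $\Theta$ and reset information, PAC-learns the $k$-clock DTAs with constant set $\Theta$, with error and failure probability $1/10$. Then for some such DTA of size at most $\lambda^e$, and some distribution on words of length at most $g\lambda^e$, its worst-case number of queries and examples is at least
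$$\tfrac12\min\{\lambda^E,\ |P_g|^{k-2}\}.$$

*Proof.* Encode $v\in\{0,\dots,\kappa-1\}^{k-2}$ by the binary residues of its coordinates modulo the first $\lambda$ primes, padded with zeros to length $\lambda^2$. By the Chinese remainder theorem this encoding is injective. Let $f(v)$ be a pseudorandom function applied to it. We construct a DTA that evaluates $f$.

*Rounds.* The clocks are $x,z,y_1,\dots,y_{k-2}$. For each clock $c\ne x$ there is an action $\mathsf{tick}_c$, available at every stage, with guard $c=\kappa$, that resets $c$. Apart from ticks, a *round* consists of:

1. an action $\mathsf{begin}$, with guard $z=0$, that resets $x$;
2. any number of actions $\mathsf a_\theta$ for positive $\theta\in\Theta$, with guard $x=\theta$, that reset $x$;
3. an action $\mathsf{end}$, with guard $x=0\wedge z<\kappa$.

The *value* of a round is the value of $z$ at its end. It equals the ending time modulo $\kappa$. It also equals the sum of the chosen $\theta$ minus $\kappa$ times the number of actions $\mathsf{tick}_z$ in the round. The control can therefore track it modulo a prime $p$ with $p$ locations.

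*The automaton.* In the first $k-2$ rounds, the end of round $i$ resets $y_i$. If that round has value $v_i$, then from then on $y_i$ can be zero only at times congruent to $v_i$ modulo $\kappa$.

There follows one round for each instruction of the branching program. Suppose the instruction reads a bit of $v_i\bmod p$. The end of its round has the additional guard $y_i=0$, which forces the value to be $v_i$. The control tracks the value modulo $p$ and executes the instruction at the end. Instructions on padding bits are executed without a round. After the last instruction, the automaton accepts if and only if the output is $1$.

This DTA has constant set $\Theta$ and size polynomial in $\lambda$. Its resets, and whether a word completes all rounds, do not depend on the key. A word that completes all rounds determines $v$ and is accepted exactly when $f(v)=1$. All other words are rejected. Thus any membership or reset information query can be answered with at most one evaluation of $f$.

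For each $v\in P_g^{k-2}$, some word $\omega_v$ completes all rounds with these values and uses at most $g$ actions $\mathsf a_\theta$ per round. To obtain it, perform every tick when due, before other simultaneous actions. A round and the wait for the next one last at most $(g+1)\kappa$, so they contain $O(kg)$ events. Hence $|\omega_v|\le g\lambda^e$ for a suitable $e$.

*The distinguisher.* Choose $V\subseteq P_g^{k-2}$ of size $\min\{\lambda^E,|P_g|^{k-2}\}$, and use the uniform distribution on the words $\omega_v$ with $v\in V$. Suppose that for infinitely many $\lambda$ there are $\Theta$ and $g$ for which the learner always uses fewer than $|V|/2$ queries and examples, for every key.

A polynomial-size circuit containing $\Theta$ and these words simulates the learner, using its oracle for $f$. It cuts off the simulation and uses a constant hypothesis if the time or query bound is exceeded. It then draws $v\in V$ uniformly and checks the hypothesis on $\omega_v$.

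With the pseudorandom oracle, the prediction is correct with probability at least $0.9^2=0.81$. With a random oracle, $f(v)$ has not been evaluated with probability at least $1/2$, so the prediction is correct with probability at most $0.75$. This contradicts PRF. □

**Theorem 4 (Dichotomy).** Assume PRF, fix $k\ge3$, and let $\mathcal F$ be a family of constant sets. Consider the $k$-clock DTAs whose constant set belongs to $\mathcal F$ and is given to the learner. The following are equivalent.

1. $\mathcal F$ has polynomial growth.
2. These DTAs are learnable in polynomial time on words of length at most $h$, from a normal teacher and with DTA hypotheses.
3. They are PAC-learnable in polynomial time with membership queries.
4. They are PAC-learnable in polynomial time with membership queries and reset information.

*Proof.* Theorem 1 gives $1\Rightarrow2$. Sampling gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

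Suppose statement 1 fails, and fix $E$. Only finitely many pairs $(\Theta,g)$ share a value of $\lambda=g+\|\Theta\|$. So there are pairs with $\Theta\in\mathcal F$, arbitrarily large $\lambda$ and $|K_g|>\lambda^{2E+2}$. For these, $\max\Theta\ge2$, and inequality (2) gives $|P_g|\ge\lambda^E$.

By Theorem 3, a learner as in statement 4 takes at least $\lambda^E/2$ steps. The size parameters of these instances are bounded by a polynomial in $\lambda$ that does not depend on $E$. Since $E$ is arbitrary, no such learner exists. □

**Corollary 2.** Assume PRF, and fix $k\ge3$, $r\ge2$ and $0<\delta<1$. Every polynomial-time PAC learner for $k$-clock DTAs with $r$ positive constants needs, for infinitely many $h$, at least
$$h^{(1-\delta)(k-2)(r-1)}$$
queries and examples on some target of size at most $h^\delta$. This holds even if it receives the constants and reset information.

*Proof.* Take $\Theta=\{0,1,\beta,\dots,\beta^{r-1}\}$ and $g=r\beta$. Base-$\beta$ expansion gives $|P_g|=\beta^{r-1}$.

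Let $\beta=\lambda^j$ for an integer $j>(e+1)/\delta$, and put $h=g\lambda^e$. For large $\lambda$ we have $\|\Theta\|\le\lambda$, $\lambda^e\le h^\delta$ and $h\le\beta^{1+\delta}$. In particular $h^{1-\delta}\le\beta/2$. Theorem 3 with $E=jkr$ gives the lower bound $\frac12\beta^{(k-2)(r-1)}$, which implies the claim. □

## 7 Conclusion

On words of bounded length, the cost of learning a multi-clock DTA is governed by the additive growth of its constants. With a fixed number of clocks and of distinct constants, a normal teacher suffices for polynomial-time learning, even if the constants are unknown and large. For given constant sets and any fixed number of clocks from three upwards, polynomial growth is the exact boundary under Assumption PRF.

Three questions remain open. The lower bound does not cover two clocks. Unknown constants are handled in polynomial time only when their number is bounded. Finally, we do not know when the acyclic hypothesis can be folded efficiently into a small DTA that is correct on words of every length.
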